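# The Price of Differential Privacy for Assessing Model Fit in Multi-dimensional Contingency Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can one differentially private release from a contingency table tell its users which log-linear models fit the confidential data? We answer this question for the graphical models on a $2^k$ table of $n$ records. Lack of fit is measured by the number of records that must be inserted or deleted before the likelihood ratio test accepts. With $D=\min(n,2^k)$ and $\epsilon$ fixed, the smallest error attainable for all models at once under $(\epsilon,\delta)$-differential privacy is $\min\{D,\sqrt{D\log(1/\delta)}\}$, up to factors of $D^{o(1)}$ and powers of $k\log n$. Thus for $\delta=0$ no mechanism is substantially better than adding noise to every cell. With only $n^{1+\gamma}$ cells, for any $\gamma>0$, there are tables on which every $\epsilon$-private release does about as well as a coin toss at separating models that fit exactly from models that fail grossly. Allowing $\delta=1/n$ reduces the error to roughly $\sqrt n$. The lower bounds come from showing that the fit of a graphical model can carry out the local decoding of an error-correcting code.

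**Keywords and phrases:** Graphical models; Likelihood ratio statistic; Locally decodable codes; Risk-utility trade-off; Sparse tables.

## 1 Introduction

An agency that publishes a protected version of a contingency table seldom knows which models its users will try. Barak et al. [1] gave a differentially private method for publishing consistent margins of a binary table. Yang, Fienberg and Rinaldo [22] extended it to general tables and asked whether the fit of a log-linear model survives the perturbation. Their experiments led them to doubt that $\epsilon$-differential privacy is suitable for large sparse tables. Experiments with particular mechanisms cannot show whether the fault lies with those mechanisms or with the definition.

Much of the available theory suggests the former. All margins of a $2^k$ table can be released under $\epsilon$-differential privacy with error $O(n^{2/3}(k^2/\epsilon)^{1/3})$ per entry, however sparse the table [4]. For two-way margins, the optimal mean squared error is attainable in polynomial time [6]. Individual hypotheses can be tested privately [15]. Zhang et al. [24] found a gap between pure and approximate privacy for learning the graph of a Markov random field, but their lower bound on the sample size is only polynomial in $k$.

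We show that, for model fit, the fault lies with the definition. Under $\epsilon$-differential privacy, useful verdicts on all graphical models require $n\ge 2^{(1-o(1))k}$ in the worst case, which is nearly enough data to publish the table cell by cell. We also determine how the obstruction recedes as $\delta$ increases from zero.

The closest earlier result is that of De [7], who separated pure from approximate privacy using nonlinear queries designed for the purpose. Here the queries are the standard ones of log-linear analysis, and the problem is to find tables that make them hard. Steinke and Ullman [20] found the dependence on $\delta$ for one-way margins. There, decreasing $\delta$ stops costing anything once $\log(1/\delta)$ reaches about $k$. For model fit the cost keeps growing until $\log(1/\delta)$ reaches about $\min(n,2^k)$.

The lower bounds are the contribution of this paper. They use packing [16], reconstruction from Hadamard queries [8,12], decoding of polynomials along lines [3], and the representation of a parity by cycles [21]. A general connection between smooth functions and locally decodable codes appears in [5]. The matching upper bound applies a known method for queries of low sensitivity [2,11,19].

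Sections 2 and 3 give the definitions, and Section 4 states the results. Section 5 describes the mechanisms, and Section 6 proves the lower bounds.

## 2 Differential Privacy

The sample size $n$ is public. Two databases are *neighbors* if one is obtained from the other by replacing a single record.

**Definition 1.** *A mechanism $\mathcal K$ is $(\epsilon,\delta)$-differentially private if, for all neighbors $f,f'$ and all events $E$,*

$$\Pr[\mathcal K(f)\in E]\le e^{\epsilon}\Pr[\mathcal K(f')\in E]+\delta .$$

The case $\delta=0$ is $\epsilon$-differential privacy, or pure privacy [10]. Iterating the definition shows that, when $f$ and $f'$ differ in at most $S$ records,

$$\Pr[\mathcal K(f)\in E]\le e^{\epsilon S}\big(\Pr[\mathcal K(f')\in E]+S\delta\big). \tag{1}$$

We use three standard facts. Adding $\mathrm{Lap}(2/\epsilon_0)$ noise to a statistic that changes by at most 2 between neighbors is $\epsilon_0$-private, and the same holds coordinatewise for a vector that changes by at most 2 in $L_1$ [10]. Selecting an item with probability proportional to $\exp(\epsilon_0\cdot\text{score}/4)$ is $\epsilon_0$-private if each score changes by at most 2 [18]. An adaptive sequence of $j$ steps, each $\epsilon_0$-private, is $(\epsilon,\delta)$-private with [11]

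$$\epsilon=\epsilon_0\sqrt{2j\log(1/\delta)}+j\epsilon_0(e^{\epsilon_0}-1). \tag{2}$$

## 3 Notation for Tables and Models

A table is a vector $f$ of nonnegative integers indexed by the cells $x\in\{0,1\}^k$. Its size is $|f|=\sum_x f(x)$, and $f_\alpha$ is its margin on a set $\alpha$ of variables. We write $\mathcal T$ for the set of tables of size $n$.

Let $\Gamma$ be a graph on the $k$ variables. The graphical model $\mathcal M_\Gamma$ consists of the positive distributions $p$ for which $\log p$ is a sum of functions, each depending only on the variables in a clique of $\Gamma$ [17]. The likelihood ratio statistic is

$$G^2_\Gamma(f)=2\inf_{p\in\mathcal M_\Gamma}\sum_x f(x)\log\frac{f(x)}{|f|\,p(x)}, \tag{3}$$

with $G^2_\Gamma(0)=0$. Taking an infimum amounts to using the extended maximum likelihood estimate, as is needed for sparse tables [13]. Every model contains the uniform distribution, so $G^2_\Gamma(f)\le 2k|f|$.

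## 4 The Risk-Utility Trade-off for Model Fit

No private mechanism can approximate $G^2$ itself on all tables, because one record can move it from $0$ to $n/2$ (see Example 1). It is reasonable, however, to ask that a release preserve those conclusions that do not depend on a handful of records.

**Definition 2.** *For an integer critical value $c\ge0$, the* resistance *of $f$ to the model $\mathcal M_\Gamma$ is*

$$R_{\Gamma,c}(f)=\min\{\|f-f'\|_1:\ f'\text{ is a table of any size with }G^2_\Gamma(f')\le c\}.$$

This is a version of the test resistance of Ylvisaker [23]. Distances of this kind were used for privacy by Dwork and Lei [9]. The resistance is zero exactly when the test accepts, it is at most $|f|$, and it is 1-Lipschitz in $L_1$. A single resistance can therefore be released with error $O(1/\epsilon)$.

Let $\mathrm{Err}(n,k,\epsilon,\delta)$ be the infimum of those $m$ for which some $(\epsilon,\delta)$-private mechanism, on every $f\in\mathcal T$ and with probability at least $0.9$, estimates all the numbers $R_{\Gamma,c}(f)$ to within $m$. There is no restriction on running time or on the form of the release. Put

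$$D=\min(n,2^k),\qquad L=\min\{D,\log(1/\delta)\},$$

so that $L=D$ when $\delta=0$.

**Theorem 1.** *For all $\epsilon,\gamma>0$ there are constants $C$ and $D_0$ such that, whenever $D\ge D_0$ and $0\le\delta\le1/n$,*

$$D^{-\gamma}\sqrt{DL}\ \le\ \mathrm{Err}(n,k,\epsilon,\delta)\ \le\ C\,(k\log n)^3\sqrt{DL}.$$

*The upper bound is attained by releasing a synthetic table of size $n$. For pure privacy,*

$$D^{1-\gamma}\le \mathrm{Err}(n,k,\epsilon,0)\le CD .$$

The failure of pure privacy does not depend on how error is measured. It extends to the crudest verdict one could ask for.

**Theorem 2.** *Fix $\epsilon,\gamma,\eta>0$ and an integer $r\ge1$. For infinitely many $n$ there exist $k$ with $2^k\le n^{1+\gamma}$, graphs $\Gamma_1,\dots,\Gamma_N$ with $N=O(n)$, and tables $f_\xi\in\mathcal T$ indexed by $\xi\in\{-1,1\}^N$, all of whose nonzero counts equal $r$, such that:*

1. *If $\xi_i=-1$, then $G^2_{\Gamma_i}(f_\xi)=0$.*
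2. *If $\xi_i=1$, then $G^2_{\Gamma_i}(f')\ge n/3$ for every table $f'$ with $\|f'-f_\xi\|_1\le n^{1-\gamma}$.*
3. *If $\xi$ is uniformly distributed, any procedure based on an $\epsilon$-private release from $f_\xi$ identifies the correct alternative for an expected fraction at most $1/2+\eta$ of the $N$ models.*

**Remarks**

1. When $k\log n=D^{o(1)}$, Theorem 1 determines the exponent of the error throughout the range $0\le\delta\le1/n$. The lower bound does not need this condition.
2. The sparsity threshold in Theorem 2 is sharp in the exponent. If $2^k=o(n^{1-\gamma})$, the bound $CD$ shows that the two alternatives can be told apart for all models at once.
3. Since $r$ is arbitrary, the obstruction is not caused by sample uniques. It occurs in tables that satisfy any fixed minimum-count rule.

## 5 Mechanisms That Preserve Model Fit

### 5.1 Pure Privacy

Add independent $\mathrm{Lap}(2/\epsilon)$ noise to each cell, and return a table $\tilde f\in\mathcal T$ nearest to the result in $L_1$. Then $\|\tilde f-f\|_1$ is at most twice the $L_1$ norm of the noise. By Markov's inequality it is at most $40\cdot2^k/\epsilon$ with probability $0.9$. Resistances are 1-Lipschitz and lie in $[0,n]$, so the error is $O(D)$. This proves the upper bounds of Theorem 1 when $L=D$.

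### 5.2 Approximate Privacy

Let $\mathcal Q$ consist of the functions $R_{\Gamma,c}$ with $c\le 2kn$. The remaining resistances vanish on $\mathcal T$. Set

$$\Lambda=\lfloor\log_2|\mathcal T|\rfloor+1,\qquad \epsilon_0=\frac{\epsilon}{4\sqrt{\Lambda\log(1/\delta)}},\qquad \Delta=\frac4{\epsilon_0}\log(20\Lambda|\mathcal Q|).$$

Table 1 gives a form of the median mechanism of Roth and Roughgarden [19].

**Table 1.** A private synthetic table for assessing fit.

1. Set $V=\mathcal T$. Repeat steps 2–5 at most $\Lambda$ times.
2. For each $\phi\in\mathcal Q$, let $\mu_\phi$ be a median of $\phi$ over $V$.
3. Select $\phi$ with probability proportional to $\exp(\epsilon_0|\phi(f)-\mu_\phi|/4)$, and compute $y=\phi(f)+\mathrm{Lap}(2/\epsilon_0)$.
4. If $|y-\mu_\phi|\le\Delta$, stop and return a table $\tilde f\in\mathcal T$ minimizing $\max_{\psi\in\mathcal Q}|\psi(\tilde f)-\mu_\psi|$.
5. Otherwise keep in $V$ only the tables whose value of $\phi$ lies strictly on the same side of $\mu_\phi$ as $y$.
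6. If $V$ becomes empty or the rounds run out, return a fixed table.

**Theorem 3.** *Let $\epsilon\le1$ and $0<\delta\le1/e$. The mechanism of Table 1 is $(\epsilon,\delta)$-private. With probability at least $0.9$,*

$$|R_{\Gamma,c}(\tilde f)-R_{\Gamma,c}(f)|\le6\Delta\quad\text{for all }\Gamma,c,$$

*and, for every decomposable $\Gamma$,*

$$|G^2_\Gamma(\tilde f)-G^2_\Gamma(f)|\le 1+24k\Delta(1+\log 2n).$$

*Proof.* Privacy follows from (2) with $j=2\Lambda$.

In one round, the selected score falls more than $\Delta$ below the largest score with probability at most $|\mathcal Q|e^{-\epsilon_0\Delta/4}$. The noise exceeds $\Delta$ in absolute value with probability $e^{-\epsilon_0\Delta/2}$. With probability at least $0.9$, neither event occurs in any round. In that case step 5 never removes $f$, and it removes at least half of $V$, so the mechanism stops in step 4. At that time $|\psi(f)-\mu_\psi|\le3\Delta$ for all $\psi$. The same then holds for $\tilde f$, which gives the first bound.

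Put $H_\alpha(f)=|f|\log|f|-\sum f_\alpha\log f_\alpha$. For a decomposable graph, $G^2_\Gamma/2$ is the sum of $H_\alpha$ over the maximal cliques, minus its sum over the separators, minus its value on the full set of variables [17]. There are at most $2k$ terms. Among tables of size at most $2n$, an insertion changes each term by at most $1+\log2n$. Take $c=\lceil G^2_\Gamma(f)\rceil$. Then $R_{\Gamma,c}(f)=0$, so $\tilde f$ is within distance $\min(6\Delta,n)$ of a table with $G^2_\Gamma\le c$. This bounds $G^2_\Gamma(\tilde f)-G^2_\Gamma(f)$, and the other direction is symmetric. ∎

We have $\Lambda\le Dk\log_2(n+1)+1$ and $|\mathcal Q|\le2^{k^2}(2kn+1)$. Theorem 3, applied with $\min(\epsilon,1)$, therefore gives the upper bound of Theorem 1 when $L<D$.

## 6 Limits on Every Private Mechanism

Consider a tournament in which each player has a strength and the odds of winning depend on the difference in strength. The results can be fitted perfectly, in the limit, exactly when they contain no cycle of wins (compare Ford [14]). We build a table whose records are games and in which the choice of graphical model determines who the players are. Different models then link the same records into different tournaments. An error-correcting code makes each tournament reveal a different confidential bit through many disjoint cycles.

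### 6.1 Tables That Encode Directed Graphs

A *machine* has states $\omega\in\{0,1\}^h$ and steps $t\in\mathbb Z/T\mathbb Z$, where $T\ge4$ is even. Step $t$ has a set $I_t$ of bit positions and a list of at most $g$ *rules*. A rule is a pair $(i,\psi)$ with $i\in I_t$ and $\psi:\{0,1\}^h\to\{0,1\}$. The machine also specifies a set of *omitted* pairs $(t,\omega)$.

A *program* selects one rule for each $t$ and each $i\in I_t$. It defines a map $\pi_t$ that simultaneously replaces each bit $i\in I_t$ of $\omega$ by the selected value $\psi(\omega)$. We require every such map to be a permutation. The *digraph* of the program has nodes $(t,\omega)$ and an edge

$$(t,\omega)\longrightarrow(t+1,\pi_t(\omega))$$

for each pair that is not omitted. It is a disjoint union of paths and cycles.

We associate with the machine one table, which does not depend on the program. It has $h+2g+2T$ binary variables. For each pair $(t,\omega)$ that is not omitted, it contains $r$ copies of the following record.

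- The $h$ *state* variables hold $\omega$.
- There are two *banks*, numbered modulo 2, each consisting of $g$ variables called slots. If the $j$th rule of step $t$ is $(i,\psi)$, then slot $j$ of bank $t+1$ holds $\psi(\omega)$. If the $j$th rule of step $t-1$ is $(i,\psi)$, then slot $j$ of bank $t$ holds $\omega_i$. Unused slots hold 0.
- Of the $T$ *flags*, those numbered $t$ and $t+1$ equal 1, and the others equal 0.
- The $T$ *responses* $O_0,\dots,O_{T-1}$ form the unit vector $\mathbf 1_t$.

We may append variables that are identically zero, and *padding* records in which all variables are zero. Let $W$ be the set of all variables other than the responses. Distinct pairs $(t,\omega)$ have distinct nonzero patterns on $W$.

Given a program, let $U_t\subset W$ consist of flag $t$, the state variables outside $I_{t-1}$, and the slots of bank $t$ that correspond to the rules selected at step $t-1$. Apart from the flag, $U_t$ contains one variable for each bit position, so its value spells out a state. By construction:

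> $(*)$ On the record $(t,\omega)$, the set $U_t$ has flag 1 and spells $\omega$. On the record $(t-1,\omega)$, it has flag 1 and spells $\pi_{t-1}(\omega)$. On every other record its flag is 0.

The *graph $\Gamma$ of the program* is complete on $W$, is complete on the responses, and joins $O_t$ to each variable in $U_t$.

**Lemma 1.** *Let $f$ be the table of a machine. Let $\Gamma$ be the graph of a program whose digraph has $Z$ cycles, each of length $\ell$. Then:*

1. *$R_{\Gamma,0}(f)=rZ$. In particular, $G^2_\Gamma(f)=0$ if $Z=0$.*
2. *Every table $f'$ satisfies $G^2_\Gamma(f')\ge(2\log2)\,r\ell\,(Z-\|f-f'\|_1)$.*

*Proof.* Write a cell as $(w,o)$, where $w$ is the pattern on $W$ and $o$ is the response vector.

Delete the $r$ copies of one edge from each cycle. The remaining digraph is acyclic, so its nodes can be given values $\theta\in(0,1)$ that strictly decrease along edges. If flag $t$ of $w$ is 1, let $\theta_t(w)$ be the value of the node $(t,\omega)$, where $\omega$ is spelled by $w$ on $U_t$. Otherwise let $\theta_t(w)=-1$. Define

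$$p_\tau(o\mid w)\ \propto\ \exp\Big(\tau\sum_t o_t\theta_t(w)-\tau T\cdot1\Big[\sum_to_t\ge2\Big]\Big).$$

Multiplying by any positive distribution of $w$ gives a member of $\mathcal M_\Gamma$. By $(*)$, for the pattern of a remaining record $(t,\omega)$ the exponent is uniquely maximized at $o=\mathbf 1_t$. For the padding pattern it is uniquely maximized at $o=0$. Let $\tau\to\infty$, and let the distribution of $w$ tend to its empirical distribution in the remaining table. Then (3) shows that this table has $G^2_\Gamma=0$. Hence $R_{\Gamma,0}(f)\le rZ$.

Now take any $p\in\mathcal M_\Gamma$. A clique containing $O_t$ meets $W$ only within $U_t$, so $\log[p(w,\mathbf 1_t)/p(w,0)]$ depends on $w$ only through $U_t$. Its values when flag $t$ equals 1 define a function $\theta$ on the nodes. By $(*)$, an edge of step $t$ with pattern $w$ satisfies

$$\log\frac{p(w,\mathbf 1_{t+1})}{p(w,\mathbf 1_t)}=\theta(\text{head})-\theta(\text{tail}). \tag{4}$$

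These differences sum to zero around a cycle. Taking products over its edges gives

$$\prod p(w,\mathbf 1_t)=\prod p(w,\mathbf 1_{t+1}). \tag{5}$$

If $G^2_\Gamma(f')=0$, then either $f'=0$ or $f'/|f'|$ is a limit of members of $\mathcal M_\Gamma$. In both cases $f'$ satisfies (5). On each edge, $f(w,\mathbf 1_t)=r$ and $f(w,\mathbf 1_{t+1})=0$. If $f'$ differed from $f$ by less than $r$ in total on the cells appearing in (5), every factor on the left would strictly exceed its nonnegative counterpart on the right, which is impossible. Different cycles involve different cells, so $\|f-f'\|_1\ge rZ$. This proves part 1.

For part 2, the sum in (3) for $f'$ is at least

$$\sum_w f'_W(w)\,\mathrm{KL}\big(f'(\cdot\mid w)\,\|\,p(\cdot\mid w)\big),$$

by the chain rule for the Kullback–Leibler divergence. Every term here is nonnegative. On at least $Z-\|f-f'\|_1$ cycles, $f'$ agrees with $f$ in all cells whose pattern belongs to the cycle. By (4), each edge of such a cycle contributes

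$$-r\log p(\mathbf 1_t\mid w)\ge r\log\big(1+e^{\theta(\text{head})-\theta(\text{tail})}\big).$$

The exponents average to zero, so by convexity the cycle contributes at least $r\ell\log2$. ∎

### 6.2 A Machine That Decodes

Fix positive integers $v,\kappa,J$ and an integer $b\ge0$. Let $\mathbb F$ be the field with $q=2^\kappa$ elements, identified additively with $\mathbb F_2^\kappa$, and let $\lambda$ generate its multiplicative group. Put

$$Q=q^v,\qquad P=\frac{Q-1}{q-1}\ge\frac Qq,\qquad B=2^{2bv}.$$

Choose $H\subset\mathbb F$ with $|H|=\lfloor(q-2)/v\rfloor+1\ge q/(2v)$.

The confidential information is divided into $B$ *blocks*, indexed by $\beta=(\beta_1,\dots,\beta_v)\in(\mathbb F_2^{2b})^v$. Block $\beta$ holds $N=J|H|^v$ signs $\xi_\beta(l,j)$, where $1\le l\le J$ and $j\in H^v$.

For each $\beta$ and $l$, interpolate a polynomial on $\mathbb F^v$, of degree less than $|H|$ in each variable, whose value at $j\in H^v$ is 0 if $\xi_\beta(l,j)=1$ and is 1 otherwise. Compose it with an $\mathbb F_2$-linear map $\mathbb F\to\mathbb F_2$ that sends 1 to 1, and call the result $C_{\beta,l}$. Thus $\xi_\beta(l,j)=(-1)^{C_{\beta,l}(j)}$ on $H^v$.

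The polynomial has total degree at most $q-2$, and $\sum_{t\in\mathbb F}t^d=0$ for $0\le d\le q-2$. Its sum along any line therefore vanishes, which gives

$$\sum_{t\in\mathbb F\setminus\{0\}}C_{\beta,l}(j+tu)=C_{\beta,l}(j)\qquad\text{for all }j,u\in\mathbb F^v. \tag{6}$$

Let $\sigma(\beta)\in\mathbb F_2$ be the inner product of the two halves of the bit string $\beta$, with $\sigma=0$ when $b=0$. For $a\ne0$, the function $\sigma(\beta)+\sigma(\beta+a)$ is affine and nonconstant in $\beta$. Hence the $B\times B$ matrix $A(a,\beta)=(-1)^{\sigma(\beta+a)}$ satisfies $AA^{\mathsf T}=B\,I$.

The states of the machine are triples $(\beta,z,s)$ with $z\in\mathbb F^v$ and $s\in\mathbb F_2$. There are $T=2v+2$ steps. We use the programs indexed by $(a,l,j)$, where $a$ is a block index. Table 2 lists their actions.

**Table 2.** The steps of program $(a,l,j)$.

| Step | Action |
|---|---|
| $0$ | $s\leftarrow s+C_{\beta,l}(z)$ |
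| $i$, for $1\le i\le v$ | $(\beta_i,z_i)\leftarrow(\beta_i+a_i,\ z_i+j_i)$ |
| $v+1$ | $s\leftarrow s+\sigma(\beta)$ |
| $v+1+i$, for $1\le i\le v$ | $(\beta_i,z_i)\leftarrow(\beta_i+a_i,\ \lambda z_i+j_i)$ |

Step 0 has $J$ rules, one for each $l$, and step $v+1$ has one rule. Every other step has two rules for each bit that it changes, since the program decides only whether that output bit is complemented. All the resulting maps are permutations.

We omit pairs only at step $v+1$. There we omit the states with $z=0$, and the states in which $s=0$ and the first nonzero coordinate of $z$ equals 1.

Call the resulting table $f_\xi$. Before padding it has at most $2rTBQ$ records, and its number of variables is

$$k_0=v(2b+\kappa)+1+2\max\{J,\,2(2b+\kappa)\}+2T. \tag{7}$$

The graphs $\Gamma(a,l,j)$ of the programs do not depend on $\xi$. The signs $\xi_\beta$ affect only the records of step 0 whose block index is $\beta$. There are $S=2rQ$ such records.

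**Lemma 2.** *All cycles in the digraph of program $(a,l,j)$ have length $T(q-1)$, and their number is*

$$Z=\frac P2\Big(B+\sum_\beta A(a,\beta)\,\xi_\beta(l,j)\Big). \tag{8}$$

*Proof.* First ignore the omissions. One pass through all the steps acts by

$$(\beta,\ j+u,\ s)\longmapsto\big(\beta,\ j+\lambda u,\ s+C_{\beta,l}(j+u)+\sigma(\beta+a)\big),$$

and at step $v+1$ the middle coordinate equals $u$. All cycles with $u=0$ are therefore destroyed by the omissions.

The nonzero vectors $u$ form $P$ orbits under multiplication by $\lambda$, each of size $q-1$. Fix $\beta$ and one orbit. After $q-1$ passes, $u$ returns to its initial value. By (6), and because $q-1$ is odd, $s$ has then changed by $C_{\beta,l}(j)+\sigma(\beta+a)$.

If this change is 0, the nodes belonging to $\beta$ and the orbit form two cycles of length $T(q-1)$. If it is 1, they form a single cycle of twice that length. Exactly one vector in the orbit has first nonzero coordinate 1, so exactly one edge among these nodes is omitted. Thus one cycle survives if $A(a,\beta)\xi_\beta(l,j)=1$, and none survives otherwise. Summing over blocks and orbits gives (8). ∎

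**Example 1.** Take $v=r=1$, $b=0$ and $q\ge4$, with all signs equal to 1 and no padding. Then $Z=1$. Lemma 1 gives $G^2_\Gamma\ge(2\log 2)T(q-1)\ge n/2$, yet deleting one record makes the fit exact. The role of larger $v$ is to replace this one fragile cycle by many disjoint ones.

### 6.3 Proofs of the Lower Bounds

Given $\eta>0$, choose

$$J=\big\lceil4r(1+\epsilon)(2v)^v/\eta^2\big\rceil .$$

Since $N\ge JQ/(2v)^v$, this ensures that $\eta^2N/2\ge(1+\epsilon)S$. Note that $J$ does not depend on $q$ or $b$.

**Lemma 3.** *Suppose that $\delta\le e^{-(1+\epsilon)S}$ and that the signs are independent and uniform. If $\hat\xi$ is an array of signs computed from an $(\epsilon,\delta)$-private release from $f_\xi$, then for every block $\beta$,*

$$\mathbb E\,\langle\hat\xi_\beta,\xi_\beta\rangle/N\le\eta+(1+S)e^{-S}.$$

*Proof.* Condition on the other blocks, and let $f^0$ be the table obtained by setting all signs of block $\beta$ to 1. If the mechanism is run on $f^0$, its output is independent of $\xi_\beta$. Hoeffding's inequality then bounds the probability of the event $\langle\hat\xi_\beta,\xi_\beta\rangle>\eta N$ by $e^{-\eta^2N/2}$.

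The tables $f_\xi$ and $f^0$ differ in at most $S$ records. Apply (1) for each fixed $\xi_\beta$ and average. On input $f_\xi$, the event has probability at most

$$e^{\epsilon S}\big(e^{-\eta^2N/2}+S\delta\big)\le(1+S)e^{-S}.$$

The lemma follows because $\langle\hat\xi_\beta,\xi_\beta\rangle\le N$. ∎

*Proof of Theorem 2.* Fix $v>4/\gamma$, take $b=0$, use no padding, and let $\kappa\to\infty$. Then $Q\le n\le2rTQ$. By (7), the number of cells is $O(Q^{1+4/v})$, which is eventually at most $n^{1+\gamma}$. Use the $N\le JQ$ graphs $\Gamma(0,l,j)$.

By (8), $Z=0$ when the corresponding sign is $-1$, and $Z=P$ when it is 1. Part 1 follows from Lemma 1. For large $\kappa$ we have $n^{1-\gamma}\le P/2$, so in the second case Lemma 1 gives

$$G^2_\Gamma(f')\ge(\log2)\,rT(q-1)P=(\log 2)\,rT(Q-1)\ge n/3 .$$

This proves part 2. By Lemma 3, the expected fraction of correct signs is at most $\frac12+\frac12\big(\eta+(1+S)e^{-S}\big)$, which is eventually at most $\frac12+\eta$. ∎

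*Proof of the lower bound in Theorem 1.* Take $r=1$ and $\eta=1/2$. We first show that, if

$$k_0\le k,\qquad 2TBQ\le n,\qquad \delta\le e^{-(1+\epsilon)S}, \tag{9}$$

then

$$\mathrm{Err}(n,k,\epsilon,\delta)\ge P\sqrt B/8. \tag{10}$$

Pad the tables $f_\xi$ to $k$ variables and $n$ records. Suppose that a private mechanism has error at most $m=P\sqrt B/8$ with probability $0.9$.

Fix $(l,j)$, and let $x$ be the vector with entries $x_\beta=\xi_\beta(l,j)$. By Lemma 1 and (8), accurate estimates of the resistances $R_{\Gamma(a,l,j),0}$ yield a vector $y$ with $\|y-Ax\|_\infty\le2m/P$. Hence

$$\|A^{-1}y-x\|_2^2=\frac1B\|y-Ax\|_2^2\le\frac{4m^2}{P^2}=\frac B{16}.$$

Estimate $x$ by the signs of $A^{-1}y$. Each incorrect sign contributes at least 1 to the squared error, so at most $B/16$ signs are incorrect. With probability $0.9$ this holds for all $(l,j)$ at once. Averaged over the blocks, $\mathbb E\langle\hat\xi_\beta,\xi_\beta\rangle/N$ is therefore at least $0.9\cdot\frac78-0.1>0.68$. Since $S\ge4$, Lemma 3 bounds it by $\frac12+5e^{-4}<0.6$. This contradiction proves (10).

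It remains to choose the parameters. Fix $v$ with $6/(v+5)<\gamma$, so that $J$ and $T$ are constants, and put

$$d=\Big\lfloor\frac{\log_2D}{v+5}\Big\rfloor .$$

Let $\kappa$ be the largest integer at most $d$ with $2(1+\epsilon)2^{\kappa v}\le L$. Because $\delta\le1/n$, we have $L\ge\log D$, so $\kappa\ge1$ for large $D$. Let $b=\lfloor(d-\kappa)/2\rfloor$.

The choice of $\kappa$ gives the condition on $\delta$ in (9). Moreover $k_0\le(v+4)d+O(1)$ and $BQ\le D^{v/(v+5)}$. Since $\log_2 D\le k$ and $D\le n$, the other two conditions hold for large $D$. With implied constants depending only on $v$ and $\epsilon$,

$$BQ\ge2^{v(d-1)}\gtrsim D^{1-5/(v+5)},\qquad Q\gtrsim\min(L,2^{vd})\gtrsim LD^{-5/(v+5)},\qquad q\le D^{1/(v+5)},$$

where the middle bound uses $L\le D$. Substituting in (10),

$$\mathrm{Err}(n,k,\epsilon,\delta)\ge\frac{\sqrt{BQ\cdot Q}}{8q}\gtrsim D^{-6/(v+5)}\sqrt{DL}.$$

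For large $D$ this is at least $D^{-\gamma}\sqrt{DL}$. ∎

## 7 Conclusions

The doubts raised in [22] have a basis that does not depend on any particular mechanism. Once the number of cells slightly exceeds the sample size in the exponent, no $\epsilon$-private release can be guaranteed to preserve the fit of graphical models, even though it can approximate every entry of every margin. The difficulty is specific to zero or extremely small $\delta$. For $\delta$ polynomially small in $n$, one synthetic table preserves all resistances, and the ordinary $G^2$ of every decomposable model, with error $\sqrt n$ times a polynomial in $k$ and $\log n$.

These results are asymptotic and concern the worst case. The hard models have many parameters, and the mechanism of Table 1 takes exponential time. We have not removed the factor $D^{o(1)}$ between the bounds. The lower bounds also rely on models that are not decomposable, and the optimal error under pure privacy for the decomposable models alone remains open.
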